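# On the Limits of MAP Inference for Well-Conditioned Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

MAP inference for a $k$-DPP asks for the largest $k$-by-$k$ principal minor of a kernel. Kathuria and Deshpande showed that greedy selection followed by local search is an $O(\kappa^k)$-approximation, where $\kappa$ is the top eigenvalue divided by the average eigenvalue from the $k$-th onward. We study how far the base $\kappa$ can be lowered. Let $\gamma\le\kappa$ be the same ratio with the largest diagonal entry as numerator.

For their algorithm, the worst-case base is exactly $1+\ln\gamma$ in terms of $\gamma$, and $(1+o(1))\ln\kappa$ as $\kappa\to\infty$.

For arbitrary polynomial time algorithms, assuming $\mathrm P\ne\mathrm{NP}$, the optimal base is exactly $e^{1-1/\gamma}$ in terms of $\gamma$, and $1+(\frac12+o(1))(\kappa-1)^2$ as $\kappa\to1$. If the Unique Games Conjecture also holds, it is $e-\kappa^{-1/2+o(1)}$ as $\kappa\to\infty$. One deterministic algorithm matches all three lower bounds.

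## 1 Introduction

A determinantal point process (DPP) scores a subset $S$ of $m$ items by the principal minor $\det K_S$ of a positive semidefinite kernel $K$. Choosing the most diverse $k$ items then means maximizing this minor. The same problem is known as maximum-volume subset selection and as maximum-entropy sampling. Its approximation ratios are exponential in $k$, so we write them as $b^k$ and compare the *bases* $b$.

For general kernels, the greedy algorithm has ratio at most $(k!)^2$ [4], and Nikolov's convex program achieves base $e$ [18]. Some base larger than $1$ is NP-hard to achieve [5, 6, 14].

Kathuria and Deshpande [10, Theorem 3.3] showed that good conditioning helps: greedy selection with local search achieves base $\kappa$, a relaxed condition number. Later work also uses conditioning. The submodular analysis of Ipsen and Saibaba [8, Corollary 4.2] gives greedy the base $\operatorname{cond}(K)^{1/e}$. Li [15] refines the guarantees of Li and Xie [16] by an instance-dependent term involving the smallest eigenvalue. Ohsaka [20] proves constant-factor hardness for the log-determinant when all eigenvalues are at least $1$. We know of no matching upper and lower bounds in terms of conditioning.

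This paper gives such bounds, and answers two questions about the theorem of [10].

1. *How far can the analysis be improved?* The dependence on $\kappa$ drops from linear to logarithmic, even without local search. It drops no further, even if local search may exchange a small constant fraction of the items at once.
2. *How far can any efficient algorithm improve on it?* Under the complexity assumptions in the abstract, we find the optimal base at both ends of the range of $\kappa$. For the diagonal version $\gamma$ of the parameter, we find it at every value.

For example, at $\kappa=2$ our algorithm lowers the base from $2$ to less than $1.22$.

Our hardness results come from one reduction. As in [5], it starts from Label Cover. It gives each label its own random orthonormal basis, and it controls minors of every order while keeping the spectral norm small.

## 2 Setup and basic definitions

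Let $K=AA^T\in\mathbb R^{m\times m}$ have rank at least $k$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. The rows of $A$ are $a_1,\dots,a_m$. We write $K_S$ for $K_{S,S}$, put $\mathrm{OPT}=\max_{|S|=k}\det K_S$, and let $T$ be an optimal set. Algorithms receive $K$ with rational entries.

**Definition 2.1** (Conditioning).
$$\tau=\frac1{m-k+1}\sum_{t\ge k}\lambda_t,\qquad \kappa(K)=\frac{\lambda_1}{\tau},\qquad \gamma(K)=\frac{\max_iK_{ii}}{\tau}.$$

Thus $1\le\gamma(K)\le\kappa(K)\le\operatorname{cond}(K)=\lambda_1/\lambda_m$. The formula in [10] is printed with the number of columns in place of $m$. Its proof averages over rows, so we use $m$. That proof needs $\lambda_1$ only to bound $\mathrm{OPT}\le\lambda_1^k$, and by Hadamard's inequality it applies equally to $\gamma$.

**Definition 2.2** (Optimal base). Let $\beta(\kappa)$ be the infimum of all $b$ for which a deterministic polynomial time $O(b^k)$-approximation exists on instances with $\kappa(K)\le\kappa$. Define $\beta_{\rm diag}(\gamma)$ likewise for instances with $\gamma(K)\le\gamma$.

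The *greedy algorithm* repeatedly adds the row farthest from the span of the chosen rows. Each step multiplies the determinant by the squared distance, called the *pivot*. We use two simple facts, the first of which underlies the proof in [10].

**Lemma 2.3** (Completion). From any independent set of $j<k$ rows, the next greedy pivot is at least $\tau$.

*Proof.* By the Eckart–Young theorem, the squared distances of the other $m-j$ rows sum to at least $\sum_{t>j}\lambda_t\ge(m-j)\tau$. ∎

**Lemma 2.4** (Padding). Let $K_0$ be a kernel of order $m_0$, and let $K=K_0\oplus I_M$ with $M\ge k+m_0/\eta$. Then $\tau\ge1/(1+\eta)$ and $\mathrm{OPT}=\max_{|R|\le k}\det (K_0)_R$.

*Proof.* We have $\lambda_t\ge1$ for $t\le M$, so $\tau\ge(M-k+1)/(M-k+1+m_0)$. The second claim is immediate. ∎

## 3 Main Results

We first treat the algorithm of [10], and then arbitrary polynomial time algorithms. Every sketch is expanded into a full proof in the Appendix.

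### 3.1 Greedy followed by local search

**Theorem 3.1.** The greedy set $S$ satisfies $\mathrm{OPT}\le\min\{k,\,1+\ln\gamma(K)\}^k\det K_S$.

*Proof.* Let $\mu_1\ge\dots\ge\mu_k$ be the eigenvalues of $K_T$. Put $F_t=\frac1k\sum_{i\ge t}\mu_i$, with $F_{k+1}=0$. The rows of $T$ have mean squared distance at least $F_t$ from any subspace of dimension $t-1$. With Lemma 2.3, this shows that the $t$-th pivot satisfies $d_t\ge\max\{\tau,F_t\}$. Hence $\mu_t/d_t\le k$. Since $F_1\le\gamma(K)\tau$, also
$$\frac1k\sum_t\frac{\mu_t}{d_t}\le\sum_t\frac{F_t-F_{t+1}}{\max\{\tau,F_t\}}\le\int_0^{\gamma(K)\tau}\frac{dx}{\max\{\tau,x\}}=1+\ln\gamma(K).$$
Apply AM–GM to $\mathrm{OPT}/\det K_S=\prod_t\mu_t/d_t$. ∎

**Theorem 3.2.**

(a) Let $1\le b<1+\ln\gamma$. For every sufficiently large power of two $k$, there is a kernel with $\gamma(K)\le\gamma$ whose greedy set $S$ satisfies $\mathrm{OPT}\ge b^k\det K_S$. No exchange of at most $k/(1+\ln\gamma)$ items improves $S$.

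(b) For every sufficiently large $\chi$, the same holds with $\operatorname{cond}(K)\le\chi$, base $b=\ln\chi-3\ln\ln\chi-2$, and exchanges of at most $k/\ln\chi$ items.

*Proof.* (*Sketch.*) Greedy follows orthogonal decoys of geometrically decreasing length. The better rows are Hadamard mixtures of the decoys, and their advantage appears only when many enter together. ∎

### 3.2 Polynomial time algorithms

**Theorem 3.3.** Write $\kappa=\kappa(K)$ and $\gamma=\gamma(K)$. Algorithm 1 runs in deterministic polynomial time and has approximation ratio
$$O(k)\cdot\min\left\{\kappa e^{1/\kappa-1},\ \ e^{1-1/\gamma},\ \ e^{1-1/(2\sqrt\kappa)}\right\}^k .$$

For $y\in[0,1]^m$, let $R$ contain each $i$ independently with probability $y_i$. Define
$$\mathcal V(y)=\mathbb E\big[\det K_R\cdot\mathbf 1\{|R|\le k\}\big].$$
This is the sum of the coefficients of $t^0,\dots,t^k$ in $\det(I-\operatorname{diag}(y)+t\operatorname{diag}(y)K)$, so it is efficiently computable. Below, $X=\operatorname{diag}(x)$.

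> **Algorithm 1: MAP inference for well-conditioned kernels**
>
> 1. Scale $K$ so that $\tau=1$, and put $\ell=1-1/\kappa$.
> 2. Over $x\in[0,1-\frac1{2k}]^m$ with $\sum x_i\le k$, maximize $\ln\det(I-X+XK/\kappa)+\ell\sum x_i$ to additive error $1$. Put $y_i=x_i/(\kappa(1-\ell x_i))$.
> 3. Over $x\in[0,1]^m$, maximize $\Psi(x)=\min_{\theta\ge1}L(x,\theta)$ to additive error $1/(2k^2)$, where $L(x,\theta)=k\ln\theta+\ln\det(I+XK/\theta)-\sum x_i$. Put $y'_i=x_i/(1+x_i)$.
> 4. For each of $y$ and $y'$, set the coordinates to $0$ or $1$ one at a time without decreasing $\mathcal V$. Extend the resulting set greedily to size $k$.
> 5. Return the better set.

Step 2 adds a linear term to a relaxation of Anstreicher, Fampa, Lee and Williams [2]. Step 3 is a saddle-point relaxation in the style of [1, 19]. Sampling and derandomizing by conditional expectations follows [18, 24]. Our main result gives a lower bound for each of the three terms.

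**Theorem 3.4.** Assume $\mathrm P\neq\mathrm{NP}$.

(a) $\beta_{\rm diag}(\gamma)=e^{1-1/\gamma}$ for every $\gamma>1$.

(b) $\ln\beta(\kappa)=(\frac12+o(1))(\kappa-1)^2$ as $\kappa\to1$.

(c) As $\kappa\to\infty$, $\ln\beta(\kappa)\ge1-O(\kappa^{-c})$ for an absolute constant $c>0$. If the Unique Games Conjecture holds, then
$$\frac1{2\sqrt\kappa}\le1-\ln\beta(\kappa)\le O\!\left(\frac{\ln^4\kappa}{\sqrt\kappa}\right).$$

(d) For every $\chi>1$, some base $b(\chi)>1$ is NP-hard to achieve even when $\operatorname{cond}(K)\le\chi$. One can take $b(\chi)\to e$ as $\chi\to\infty$.

*Proof.* (*Sketch.*) We turn a projection game into a Gram matrix $G$ of bounded norm. A satisfying labeling gives $k$ orthonormal rows. If the game is far from satisfiable, every set of rows has at most about the volume of equally many random unit vectors in $\mathbb R^k$. Parts (a) and (c) use padded multiples of $G$. Part (b) uses a padded multiple of $I-\ell G$ for small $\ell$, so that the large eigenvalues of $G$ do not raise $\lambda_1$. ∎

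A proof of the Unique Games Conjecture [11] has been announced [21]. We keep it as a hypothesis, and use it only for the last inequality in (c).

## Conclusions and Future Work

The guarantee of [10] can be improved from base $\kappa$ to base about $\ln\kappa$ for large $\kappa$, and no further for that algorithm. Convex programming does better, up to the limits in Theorem 3.4. We have not determined $\beta(\kappa)$ at intermediate values of $\kappa$, nor the sharp rates for the ordinary condition number. It would also be interesting to find the corresponding thresholds for Partition-DPPs.

## APPENDIX

### The example for greedy and local search

*Proof of Theorem 3.2.* Fix $c>1$ and $\delta\in[0,1)$. Put
$$\theta=c/k,\qquad j=\lfloor1/\theta\rfloor,\qquad d_t=(1-\theta)^{-\max\{0,\,k-j+1-t\}}\quad(1\le t\le k).$$
Then $\theta\sum_{i\ge t}d_i\le d_t$. This is clear for the last $j$ indices and follows for the others by downward induction. Also $d_1\to e^{c-1}$ as $k\to\infty$.

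Let $H$ be an orthogonal matrix with entries $\pm1/\sqrt k$, and let $e_1,\dots,e_k,f_1,\dots,f_k$ be orthonormal. Take the $2k$ rows
$$s_t=\sqrt{d_t}\,e_t,\qquad o_i=\sqrt{(1-\delta)c}\sum_tH_{it}\sqrt{d_t}\,e_t+\sqrt\delta\,f_i,$$
and pad as in Lemma 2.4. Let $S=\{s_1,\dots,s_k\}$. The rows $o_i$ show that $\mathrm{OPT}\ge((1-\delta)c)^k\det K_S$.

After $s_1,\dots,s_{t-1}$ are chosen, each $o_i$ has squared distance $(1-\delta)\theta\sum_{l\ge t}d_l+\delta\le d_t$ from their span. So $s_t$ is a greedy choice. Shrinking all rows outside $S$ by a factor arbitrarily close to $1$ makes $S$ the only possible output. The estimates below leave room for this.

Suppose $S'$ replaces $r\le k/c$ rows of $S$. Apply the linear map that sends each $e_t$ to $e_t/\sqrt{d_t}$ and fixes their orthogonal complement. Since all $d_t\ge1$, it divides squared volumes by at most $\prod_td_t=\det K_S$. The retained rows become unit vectors $e_t$. After projecting these out, each new row has squared length at most $\max\{1,(1-\delta)\theta r+\delta\}=1$. Hadamard's inequality gives $\det K_{S'}\le\det K_S$.

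For (a), take $\delta=0$ and $b<c<1+\ln\gamma$. The largest diagonal entry is $d_1\to e^{c-1}<\gamma$, and Lemma 2.4 applies with small $\eta$.

For (b), take $c=\ln\chi-3\ln\ln\chi$ and $\delta=1/c$. Mixing the rows $o_i$ by $H^T$ splits $K$ into an identity block and $2$-by-$2$ blocks. The $t$-th block has determinant $\delta d_t$ and trace at most $(1+c)d_t$. So the spectrum lies in $[\delta/(1+c),(1+c)d_1]$, and $\operatorname{cond}(K)\le c(1+c)^2d_1<\chi$ for large $k$. ∎

### Analysis of Algorithm 1

*Proof of Theorem 3.3.* The algorithm needs only a lower bound on $\tau$ and an upper bound on $\lambda_1$. Rational bounds with relative error $1/(2k)$ change the guarantee by a constant factor. Since $\mathcal V$ is affine in each coordinate, Step 4 is possible. By Lemma 2.3, the output has determinant at least $\max\{\mathcal V(y),\mathcal V(y')\}$.

**The first bound.** Let $f(x)=\det(I-X+XK/\kappa)$. With $C=I-K/\kappa\succeq0$, we have $f(x)=\det(I-C^{1/2}XC^{1/2})$. So Step 2 is a concave program with partial derivatives $O(k)$. Comparing its solution $x$ with the point $(1-\frac1{2k})\mathbf 1_T$ gives
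$$f(x)\,e^{\ell\sum x_i}\ge e^{-2}\,\mathrm{OPT}\,\kappa^{-k}e^{\ell k}.$$

If $R$ is sampled with probabilities $x$, then $f(x)=\mathbb E\det(K/\kappa)_R$. Both $\det(K/\kappa)_R$ and $\mathbf 1\{|R|\le k\}$ are nonincreasing in $R$. Markov's inequality gives $\Pr(|R|\le k)\ge1/(k+1)$. Since $1-y_i=(1-x_i)/(1-\ell x_i)$, Harris's correlation inequality yields
$$\mathcal V(y)=\frac{\mathbb E[\det(K/\kappa)_R\,\mathbf 1\{|R|\le k\}]}{\prod_i(1-\ell x_i)}\ge\frac{f(x)\,e^{\ell\sum x_i}}{k+1}.$$
This proves the base $\kappa e^{-\ell}$.

**Rounding Step 3.** The function $L$ is concave in $x$ and convex in $\ln\theta$. Every minimizing $\theta$ has $\ln\theta\le m\ln(1+\kappa)$. Hence $L$ has a saddle point $(x^*,\theta^*)$, and Step 3 can be carried out by the ellipsoid method.

Write $\det(I+tXK)=\sum_jc_jt^j$. This polynomial has only negative real roots, so $(j+1)c_{j+1}/c_j$ is nonincreasing by Newton's inequalities. Take $\theta=\max\{1,c_{k+1}/c_k\}$, or $\theta=1$ if $c_k=0$. The largest of the terms $c_j\theta^{k-j}$ equals one of $c_0,\dots,c_k$. From $j=2k+1$ on, the terms at least halve at each step. Therefore
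$$e^{\Psi(x)+\sum x_i}\le\sum_jc_j\theta^{k-j}\le(2k+3)\sum_{j\le k}c_j.$$
We have $\mathcal V(y')=\sum_{j\le k}c_j/\prod_i(1+x_i)$, and $\ln(1+z)\le z-z^2/4$ on $[0,1]$. So
$$\ln\mathcal V(y')\ge\Psi(x)+\tfrac14\|x\|^2-\ln(2k+3).\tag{1}$$

**The second bound.** Let $g=\mathrm{OPT}^{1/k}\in[1,\gamma]$ and $t=1-1/g$. Minkowski's determinant inequality gives
$$\Psi(t\mathbf 1_T)=\ln\det(I+tK_T)-tk\ge k\ln(1+tg)-tk=\ln\mathrm{OPT}-k(1-1/g).$$
With (1), this proves the base $e^{1-1/\gamma}$.

**The third bound.** Put $M(x)=I+A^TXA/\theta^*$, and let $M=M(x^*)$ have eigenvalues $\mu_1\ge\mu_2\ge\dots\ge1$. At the saddle point, $\partial L/\partial x_i=a_i^TM^{-1}a_i/\theta^*-1$. This would be negative if $x_i^*=1$. So optimality gives $a_i^TM^{-1}a_i\le\theta^*$ for all $i$, with equality when $x_i^*>0$. It follows that $\sum_i x_i^*=\sum_j(1-1/\mu_j)$, and that
$$\mathrm{OPT}\le\mu_1\cdots\mu_k\det(A_TM^{-1}A_T^T)\le\mu_1\cdots\mu_k(\theta^*)^k.$$
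Let $h=\sum_{j\le k}(1-1/\mu_j)$. Since $\ln\mu\ge1-1/\mu$,
$$\Psi(x^*)=k\ln\theta^*+\sum_j(\ln\mu_j-1+1/\mu_j)\ge\ln\mathrm{OPT}-h.\tag{2}$$

We now show that $\|x\|^2$ is large when $h$ is close to $k$. Let $\Pi$ project onto the top $k$ eigenvectors of $M$, and put $w_i=a_i^T\Pi M^{-1}a_i/\theta^*\in[0,1]$. From $A^TA\preceq\kappa I$ we get $\sum w_i\le\kappa(k-h)$.

For the computed $x$, put $E=M^{-1/2}M(x)M^{-1/2}-I$. First-order optimality at $x^*$ says $\operatorname{tr}E\le\sum(x_i-x_i^*)$. Thus
$$-\frac1{2k^2}\le L(x,\theta^*)-L(x^*,\theta^*)\le\ln\det(I+E)-\operatorname{tr}E.$$
Every eigenvalue of $E$ is therefore at least $-1/k$, and $\sum x_iw_i=h+\operatorname{tr}(\Pi E)\ge h-1$.

Let $a=1/(2\sqrt\kappa)\le1/2$. Summing $x_i^2/4\ge ax_iw_i-a^2w_i$ gives $\|x\|^2/4\ge a(h-1)-(k-h)/4$. With (2),
$$\Psi(x)+\tfrac14\|x\|^2\ge\ln\mathrm{OPT}-(1-a)h-\tfrac14(k-h)-1\ge\ln\mathrm{OPT}-(1-a)k-1.$$
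Now (1) finishes the proof. ∎

### From projection games to kernels

A *projection game* consists of a biregular bipartite multigraph $(U,V,E)$, alphabets $\Sigma,\Sigma'$, and maps $\pi_e:\Sigma\to\Sigma'$. Labels $a_u,b_v$ satisfy the edge $e=uv$ if $\pi_e(a_u)=b_v$. The *value* is the largest fraction of edges that can be satisfied. Let $\Delta,\Delta'$ be the left and right degrees, and let $r=|\Sigma'|$. Suppose every $\pi_e$ is at most $d$-to-one.

A *fractional labeling* is an array $p_{v,b}\ge0$ with $\sum_bp_{v,b}\le1$ for each $v\in V$. Put
$$\operatorname{agr}(u,a)=\frac1\Delta\sum_{e=uv}p_{v,\pi_e(a)}.$$
Call $u$ *exceptional* if $\max_a\operatorname{agr}(u,a)>\xi$. The game is *$\xi$-sound* if every fractional labeling has at most $\xi|U|$ exceptional vertices.

Finally, for $p\in[0,1]$ let
$$\psi(p)=-\int_0^p\ln(1-z)\,dz=\sum_{j\ge2}\frac{p^j}{j(j-1)}.$$
This function is convex, and $p^2/2\le\psi(p)\le p^2$.

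**Lemma A.1.** Fix $\xi>0$, the degrees and the alphabets. A deterministic polynomial time reduction maps a game to an integer $k=\Theta(|E|)$ and a rational matrix $G$ with $0\preceq G\preceq dr\,I$, such that:

(i) If a labeling satisfies exactly a $1-\delta$ fraction of the edges, then some $R$ of size $(1-\delta)k$ has $\det G_R\ge\binom{k}{\delta k}^{-1}$. If $\delta=0$, we may take $G_R=I_k$.

(ii) If the game is $\xi$-sound, then $\ln\det G_R\le-k\psi(|R|/k)+13\xi k$ whenever $|R|\le k$.

(iii) If the graph is simple, then $G$ has unit diagonal.

*Proof.* **Construction.** Let $B$ be a large constant, $N=\Delta'B$, and $k=|E|B=|V|N$. Rational matrices are dense in each orthogonal group. Approximating the discrete cosine transform therefore gives a rational orthogonal $\Delta$-by-$\Delta$ matrix $H$ with squared entries at most $3/\Delta$. Order the edges at every vertex. At each $u$, use this order to index the columns of $H$ by edges.

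Define a matrix $Y$ with rows $(u,a,i,l)\in U\times\Sigma\times[\Delta]\times[B]$ and columns $(e,b,l)\in E\times\Sigma'\times[B]$. For each edge $e$ at $u$, row $(u,a,i,l)$ has the entry $H_{ie}$ in column $(e,\pi_e(a),l)$. Its other entries are zero. Then $Y^TY$ is diagonal, with entries $|\pi_e^{-1}(b)|\le d$.

For each $(v,b)$, choose an orthogonal $N$-by-$N$ matrix $O_{v,b}$. Index its rows by the pairs $(e,l)$ with $e$ at $v$. Let row $(e,b,l)$ of a matrix $\Phi$ be row $(e,l)$ of $O_{v,b}$, placed in block $v$ of $\mathbb R^k=\bigoplus_v\mathbb R^N$. Then $\Phi^T\Phi=rI$. Set
$$G=Y\Phi\Phi^TY^T\preceq dr\,I.$$
In a simple graph, each row of $Y$ combines unit vectors from distinct blocks. This proves (iii).

**Completeness.** Given a labeling, let $R_0$ consist of the $k$ rows $(u,a_u,i,l)$. Let $J$ consist of the $k$ columns $(e,\pi_e(a_u),l)$. The matrix $Y_{R_0,J}$ is orthogonal, so $G_{R_0}$ is similar to $\Phi_J\Phi_J^T$.

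The rows of $\Phi_J$ that belong to satisfied edges are orthonormal. By interlacing, $G_{R_0}$ has $(1-\delta)k$ eigenvalues that are at least $1$. Its principal minors of that order therefore sum to at least $1$. If $\delta=0$, then $G_{R_0}=I$. This proves (i).

**Expected minors.** Assume the game is $\xi$-sound, and fix $R$ with $|R|\le k$. First let the $O_{v,b}$ be independent and Haar distributed in $O(N)$. By Cauchy–Binet,
$$\det G_R=\sum_{J,J'}\det Y_{R,J}\,\det Y_{R,J'}\,\det(\Phi_J\Phi_{J'}^T).$$
Negating one row of $\Phi$ preserves its distribution, so the terms with $J\ne J'$ have mean zero.

Say $J$ has *type* $\alpha$ if it uses $\alpha_{v,b}$ rows of each $O_{v,b}$. Put $\alpha_v=\sum_b\alpha_{v,b}$. Only types with all $\alpha_v\le N$ contribute. Write $(N)_j=N(N-1)\cdots(N-j+1)$.

If $Q$ is a projection of rank $N-s$ and $O$ is Haar distributed, then by symmetry each $j$-by-$j$ principal minor of $OQO^T$ has mean $(N-s)_j/(N)_j$. Add the rows in block $v$ one label at a time, with $Q$ projecting away from the earlier rows. This gives
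$$\mathbb E\det(\Phi_J\Phi_J^T)=\prod_v\frac{(N)_{\alpha_v}}{\prod_b(N)_{\alpha_{v,b}}}.$$
Comparing sums with integrals shows that
$$e^{-N\psi(j/N)}\le(N)_j/N^j\le eN\,e^{-N\psi(j/N)}.$$
Put $p_{v,b}=\alpha_{v,b}/N$. Use convexity of $\psi$ in the numerator and $\psi(p)\le p^2$ in the denominator:
$$\mathbb E\det(\Phi_J\Phi_J^T)\le(eN)^{|V|}\exp\Big(-k\psi(|R|/k)+\sum_{v,b}\alpha_{v,b}\,p_{v,b}\Big).\tag{3}$$

Fix a type $\alpha$. Its array $p$ is a fractional labeling. For $e=uv$, give column $(e,b,l)$ the weight $0$ if $u$ is exceptional, and $p_{v,b}$ otherwise. Let $W$ be the diagonal matrix of these weights, and let $w(J)$ be their sum over $J$.

The numbers $p_{v,b}$ over all columns at exceptional vertices sum to at most $\xi|E|B=\xi k$. Hence $\sum\alpha_{v,b}p_{v,b}\le w(J)+\xi k$ for every $J$ of type $\alpha$. Cauchy–Binet and Hadamard's inequality give
$$\sum_J(\det Y_{R,J})^2e^{w(J)}=\det(Y_Re^WY_R^T)\le(1+6\xi)^{k}.\tag{4}$$
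Indeed, the diagonal entry for a row $(u,a,i,l)$ is $1$ if $u$ is exceptional. Otherwise $e^z\le1+2z$ on $[0,1]$ bounds it by $1+6\operatorname{agr}(u,a)\le1+6\xi$.

There are at most $(N+1)^{r|V|}$ types. Conditioning all matrices to lie in $SO(N)$ multiplies $\mathbb E\det G_R$ by at most $2^{r|V|}$. For large $B$, these two factors and $(eN)^{|V|}$ have product at most $e^{\xi k}$. From now on the matrices are independent and Haar distributed in $SO(N)$. By (3) and (4),
$$\mathbb E\det G_R\le\exp\big(-k\psi(|R|/k)+8\xi k\big).\tag{5}$$

**Passing to a polynomial.** By uniform continuity, there is a constant $C=C(\xi)$ with $\psi(p)\le\psi(p')+\xi+C(p-p')$ for all $p'\le p$. Put $\varepsilon=\xi e^{-C}$. Expand $\det(\varepsilon I+G_R)$ in principal minors and apply (5) to each:
$$\mathbb E\det(\varepsilon I+G_R)\le(1+\xi)^k\exp\big(-k\psi(|R|/k)+9\xi k\big).$$
Choose a polynomial $P$ within $\xi$ of $\ln(\varepsilon+z)$ on $[0,dr]$. It does not depend on $B$. Using Jensen's inequality for the second bound, we get
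$$\ln\det G_R\le\operatorname{tr}P(G_R)+\xi k,\qquad\mathbb E\operatorname{tr}P(G_R)\le-k\psi(|R|/k)+11\xi k.\tag{6}$$

**One choice of matrices for all $R$.** Let $\varphi_{u,R}$ be the sum of the diagonal entries of $P(G_R)$ over the rows at $u$. An entry of $G$ vanishes unless its two left vertices have a common neighbor. So $\varphi_{u,R}$ depends only on the ball of radius $2\deg P+1$ about $u$. Here a ball includes its projections, edge orders, rows of $R$ and matrices $O_{v,b}$.

Greedily color $V$ with $O(1)$ colors so that no color repeats within such a ball. Draw one independent Haar matrix for each pair of a color and a label $b$. Use it as $O_{v,b}$ at all $v$ of that color. This leaves the distribution of each $\varphi_{u,R}$ unchanged.

Here and below, implied constants are independent of $B$ and of the game. There are $O(1)$ possible colored balls, each with $O(B)$ rows. So only $2^{O(B)}$ distinct functions $\varphi_{u,R}$ arise over all games and all $R$. Each sums $O(B)$ diagonal entries of a fixed polynomial in matrices of bounded operator norm. It is therefore $O(\sqrt B)$-Lipschitz in the Frobenius norm.

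A $\Lambda$-Lipschitz function of independent Haar matrices in $SO(N)$ exceeds its mean by $t$ with probability at most $\exp(-(N-2)t^2/(24\Lambda^2))$ [17, Theorem 5.17]. At $t=\xi\Delta B/2$, this is $e^{-\Omega(B^2)}$. For large $B$, a union bound gives one tuple of matrices that works for all the functions. A nearby rational tuple then satisfies
$$\varphi_{u,R}\le\mathbb E\varphi_{u,R}+\xi\Delta B$$
for all games, all $u$ and all $R$. This tuple has constant size, and we build it into the reduction.

Summing over $u$ gives $\operatorname{tr}P(G_R)\le\mathbb E\operatorname{tr}P(G_R)+\xi k$. With (6), this proves (ii). ∎

### Two families of hard games

The PCP theorem and parallel repetition [23], in the regular form of [7], give the following.

**Lemma A.2.** There is a constant $C$ such that, for every $\xi\in(0,\frac12)$, it is NP-hard to distinguish games of value $1$ from games of value at most $\xi^2$. The graphs are simple, and the degrees and alphabet sizes are at most $\xi^{-C}$.

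A game of value at most $\xi^2$ is $\xi$-sound. Indeed, drawing the right labels from $p$ shows that $\mathbb E_u\max_a\operatorname{agr}(u,a)\le\xi^2$, and Markov's inequality applies.

For the sharp rate in Theorem 3.4(c), we need $dr$ to be nearly as small as $1/\xi$. We use the long-code method of [12]. A related use of hypercontractivity for large alphabets appears in [13].

**Lemma A.3.** Assume the Unique Games Conjecture. For every large prime $r$, there are $d=O(\ln^5r)$ and $\xi=O(\ln r/r)$ such that it is NP-hard to distinguish games of value at least $1-2r^{-2}$ from $\xi$-sound games. The games have constant degrees, $r$ right labels, $dr$ left labels and $d$-to-one projections.

The proof uses two known results.

*Invariance* [9, Section 3]. Fix a finite probability space $\Omega$, a number $\nu>0$ and a Lipschitz function $F:\mathbb R^s\to\mathbb R$. Let $h_1,\dots,h_s:\Omega^n\to[0,1]$ have all influences at most $\zeta$. Suppose each has Fourier weight at most $(1-\nu)^{2j}$ above degree $j$, for every $j$. Write them as multilinear polynomials in an orthonormal basis of the mean-zero functions on $\Omega$. Replacing the basis functions by independent standard Gaussians changes $\mathbb EF(h_1,\dots,h_s)$ by $o(1)$ as $\zeta\to0$, uniformly in $n$.

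*Gaussian Hölder inequality* [3, Theorem 1]. Let $Z_1,\dots,Z_s$ be jointly Gaussian vectors, each standard, with joint covariance at most $qI$. Then $\mathbb E\prod_l F_l(Z_l)\le\prod_l\|F_l(Z_l)\|_q$ for nonnegative functions $F_l$.

*Proof of Lemma A.3.* Put $t=\lceil\ln r\rceil$, $\nu=r^{-2}$ and $\xi=e^4(e+t)/r$. By Hoeffding's inequality, there is a multiset $D$ in $\mathbb F_r$ of size $d=O(t^4\ln r)$ on which every nontrivial additive character has mean at most $t^{-2}$ in absolute value.

Let $\Sigma=\mathbb F_r\times D$. For $j\in\mathbb F_r$, let $\pi_j(z,z')=z+jz'$. These maps are $d$-to-one. Expanding in characters shows that, for $j\ne j'$, mean-zero functions of $\pi_j$ and of $\pi_{j'}$ have correlation at most $t^{-2}$.

**Construction.** Start with a unique game with alphabet $[n]$ and bijections $\phi_{wv}$, whose value is at least $1-\delta_0$ or at most $\delta_0$. We choose $\delta_0\le\nu$ below. By expander replacement followed by parallel repetition [22], we may assume that its graph is bipartite and biregular, with constant degrees.

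The new left vertices are the pairs $(w,x)$ with $x\in\Sigma^n$. The new right vertices are the pairs $(v,y)$ with $y\in\mathbb F_r^n$. To generate an edge at $(w,x)$, choose a neighbor $v$ of $w$ and uniform $j,c\in\mathbb F_r$. Also choose independent noises $\eta_i$, each uniform with probability $\nu$ and zero otherwise. Join $(w,x)$ to $(v,y)$, where
$$y_{\phi_{wv}(i)}=\pi_j(x_i)+\eta_i+c,$$
and use the projection $\pi_j+c$. Represent the probabilities by edge multiplicities. Since $y$ is uniform when $x$ is, the graph is biregular, with constant degrees.

Given a good labeling of the unique game, label $(w,x)$ and $(v,y)$ by the corresponding coordinates of $x$ and $y$. This satisfies at least a $1-\delta_0-\nu$ fraction of the edges.

**Soundness.** Given a fractional labeling, define $f_v(y)=\mathbb E_c\,p_{(v,y+c\mathbf 1),c}$. Let $\bar f_v(y)=\mathbb E_\eta f_v(y+\eta)$ and $g_w(y)=\mathbb E_{v\sim w}\bar f_v(y\circ\phi_{wv}^{-1})$. All these functions take values in $[0,1]$ and have mean at most $1/r$. Moreover,
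$$\operatorname{agr}((w,x),a)=\mathbb E_j\,h_j(x),\qquad\text{where } h_j(x)=g_w\big(\pi_j(x)-\pi_j(a)\mathbf 1\big).$$

Fix $a$, and suppose all influences of $g_w$ are at most $\zeta$. Each $h_j$ has the same influences and degree weights as $g_w$, so invariance applies.

Take $s\le t$ distinct indices $j$. The Gaussian version of $h_j$ depends only on the standard Gaussian vector that replaces the mean-zero functions of $\pi_j$. These $s$ vectors have joint covariance at most $(1+1/t)I$. Clip the Gaussian versions to $[0,1]$. By invariance, their means are at most $1/r+o(1)$. Applying invariance to their product, and then the Hölder inequality, gives
$$\mathbb E_x\prod_jh_j(x)\le r^{-s/(1+1/t)}+o(1)\le2(e/r)^s,$$
once $\zeta=\zeta(r)$ is small enough.

Among $t$ independent uniform indices, exactly $s$ distinct values occur with probability at most $\binom ts(t/r)^{t-s}$. Dropping repeated factors, which lie in $[0,1]$, we obtain
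$$\mathbb E_x\operatorname{agr}((w,x),a)^t\le2\big((e+t)/r\big)^t.$$
Apply Markov's inequality and a union bound over the $dr\le r^2$ labels. The vertex $(w,x)$ is exceptional for at most a $2r^{-2}\le\xi/2$ fraction of all $x$.

It remains to count the $w$ for which some coordinate $i$ has influence above $\zeta$ on $g_w$. By convexity of influence, for at least a $\zeta/2$ fraction of the neighbors $v$, coordinate $\phi_{wv}(i)$ has influence at least $\zeta/2$ on $\bar f_v$. The total influence of $\bar f_v$ is at most $1/\nu$, so each $v$ has at most $2/(\nu\zeta)$ such coordinates.

Label $w$ by $i$, and label $v$ by a random such coordinate. If these $w$ formed more than a $\xi/2$ fraction, the unique game would have value at least $\xi\nu\zeta^2/8$. Choosing $\delta_0$ below this number proves $\xi$-soundness. ∎

### The lower bounds

*Proof of Theorem 3.4.* All upper bounds on $\beta$ and $\beta_{\rm diag}$ follow from Theorem 3.3. For the lower bounds, we exhibit NP-hard gaps in $\frac1k\ln\mathrm{OPT}$. Since $k$ grows with the game, a gap of $\ln b$ excludes every base below $b$. We apply Lemma A.1 to the games of Lemma A.2 unless stated otherwise. All scale factors are rational.

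**(a)** Pad $K_0=gG$, where $g>1$. In the satisfiable case, $\mathrm{OPT}\ge g^k$. The function $p\ln g-\psi(p)$ is largest at $p=1-1/g$. So in the sound case, every $R$ with $|R|\le k$ has
$$g^{|R|}\det G_R\le g^k\exp\big(-k(1-1/g-13\xi)\big).\tag{7}$$
The gap is $1-1/g-13\xi$, and $\gamma(K)\le(1+\eta)g$ by Lemma 2.4. Let $g$ increase to $\gamma$ and let $\xi,\eta\to0$, keeping $(1+\eta)g\le\gamma$.

**(b)** We first show that, in the sound case, every $R$ of size $s\le k$ satisfies
$$\operatorname{tr}G_R^2\ge s+s^2/k-\omega k,\qquad\text{where }\omega=O(\xi^{1/3}).\tag{8}$$
Put $t=\xi^{1/3}$ and $z=ts/k$. Expand in principal minors, and use Lemma A.1(ii) with $\psi(p)\ge p^2/2\ge zp-z^2/2$:
$$\det(I+tG_R)\le(1+te^{-z})^s\,e^{kz^2/2+13\xi k}.$$
The logarithm of the right side is $ts-\frac{t^2}2(s+s^2/k)+O(t^3k)$. Since $G$ has unit diagonal, the logarithm of the left side is at least $ts-\frac{t^2}2\operatorname{tr}G_R^2$. This proves (8).

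Fix $\xi$, and let $\ell<1/(dr)$ be small and positive. Pad
$$K_0=g(I-\ell G),\qquad g=1+\ell+3\ell^2,$$
with $\eta=\ell^2$. Then $K\succ0$ and $\kappa(K)\le1+\ell+O(\ell^2)$. Also $\ln g=\ell+\frac52\ell^2+O(\ell^3)$. In the satisfiable case,
$$\ln\mathrm{OPT}\ge k\ln(g(1-\ell))=k\ell^2(2-O(\ell)).$$
In the sound case, use $\ln(1-x)\le-x-x^2/2$ and (8). For $|R|=s\le k$,
$$\ln\det(K_0)_R\le\ell^2\Big(2s-\frac{s^2}{2k}+\frac{\omega k}2\Big)+O(\ell^3k)\le k\ell^2\Big(\frac32+\frac\omega2+O(\ell)\Big).$$
The gap is $\frac12\ell^2(1-\omega-O(\ell))$. Taking $\ell=(1-o(1))(\kappa-1)$ gives
$$\liminf_{\kappa\to1}\frac{\ln\beta(\kappa)}{(\kappa-1)^2}\ge\frac{1-\omega}2.$$
Now let $\xi\to0$.

**(c)** With $\eta=1$, the kernel from (a) has $\kappa(K)\le2gdr$. Taking $g=1/\xi$ gives the gap $1-14\xi$ with $\kappa(K)\le2\xi^{-2C-1}$. This proves the first claim.

For the second, use Lemma A.3 and $g=r$. Then $\kappa(K)=O(r^2\ln^5r)$. In the nearly satisfiable case, Lemma A.1(i) with $\delta\le2r^{-2}$ gives
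$$\tfrac1k\ln\mathrm{OPT}\ge(1-\delta)\ln r-\delta\ln(e/\delta)\ge\ln r-O(1/r).$$
By (7), the gap is $1-O(\ln r/r)$. Choose a prime $r=\Theta(\sqrt\kappa/\ln^{5/2}\kappa)$ for which $\kappa(K)\le\kappa$.

**(d)** Here we use no padding. Fix $\xi$ so that $\omega\le\frac12$ in (8), and take $K=I-\ell G$. Its condition number is at most $1/(1-\ell dr)$, which is below $\chi$ for small $\ell$. By (8) with $s=k$, the gap is at least $\ell^2/4-O(\ell^3)>0$.

For large $\chi$, take $K=\xi^2I+G$. Its condition number is at most $1+dr/\xi^2$. In the satisfiable case, $\mathrm{OPT}\ge1$. In the sound case, expand in principal minors and apply (7) with $g=1/\xi$:
$$\mathrm{OPT}\le(1+\xi)^ke^{-k(1-14\xi)}\le e^{-k(1-15\xi)}.$$
Letting $\xi\to0$ as $\chi\to\infty$ gives $b(\chi)\to e$. ∎
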